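# Quasi-equilibrium problems with a finite transversal: an extragradient method and exponential lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extragradient methods for quasi-equilibrium problems usually require one point that lies in every moving constraint set and is a Minty solution on each of them. We replace this point by an unknown polytope with $k$ vertices, called a transversal. For a compact convex domain, a continuous constraint mapping and a Lipschitz-type bifunction, a branching extragradient method finds an $\varepsilon$-solution. Its number of subproblems depends only on $k$, $\varepsilon$, the diameter and a modulus of continuity, and not on the dimension. On the unit ball this number is $O(\varepsilon^{-2})$ for $k=1$, and $\exp(O(\varepsilon^{-2}))$ times a logarithmic factor for $k=2$.

Our main result is that this jump is unavoidable in the black-box model. For $k=2$, every randomized algorithm needs $\exp(\Omega(\varepsilon^{-2}))$ queries on a family of Lipschitz constraint mappings for which the dimension and the logarithm of the Lipschitz constant are polynomial in $1/\varepsilon$. If the Lipschitz constant itself is polynomial, $\exp(\Omega(\varepsilon^{-1/2}))$ queries are still needed. Variational inequalities with a 1-Lipschitz operator also become exponentially hard when the Minty point is replaced by two points.

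**MSC:** 90C33; 90C60; 65K15

**Keywords:** Quasi-equilibrium problems; Extragradient projection method; Minty condition; Transversal; Oracle complexity

## 1 Introduction

Equilibrium problems give a common language to optimization, variational inequalities and non-cooperative games [1]. When the feasible set depends on the unknown, as in generalized Nash games [2], one obtains a quasi-equilibrium problem.

Let $X\subset\mathbb R^n$ be closed and convex, and let $K$ assign to each $x\in X$ a nonempty closed convex set $K(x)\subset X$. Let $f:X\times X\to\mathbb R$ be convex in its second argument, with $f(x,x)=0$. The problem $\mathrm{QEP}(K,f)$ asks for $x^*\in K(x^*)$ such that
$$f(x^*,y)\ge 0,\quad \forall y\in K(x^*).\tag{1.1}$$
The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality, which is a variational inequality if $K\equiv X$. The choice $f\equiv0$ gives the fixed point problem $x^*\in K(x^*)$.

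Projection and extragradient methods for (1.1) were developed by Zhang, Qu and Xiu [3], by Strodiot, Nguyen and Nguyen [4], and by Chen, Wang and Xu [5]; see also [6]. Their convergence rests on a single point $z$ such that
$$z\in K(x)\ \text{ and }\ f(y,z)\le0,\qquad\forall x\in X,\ y\in K(x).\tag{1.2}$$
In [5], this is supplied by Assumption 2.1(iv)–(v). For $K\equiv X$, (1.2) is the Minty condition. Under it, a Lipschitz variational inequality can be solved with $O(\varepsilon^{-2})$ evaluations [7], and even in time polynomial in $n$ and $\log(1/\varepsilon)$ [8]. The weak Minty condition [9] allows some slack in the inequality, but still uses one point.

Existence theory does not need a single point. The coercivity condition of Brézis, Nirenberg and Stampacchia [10] lets $z$ depend on $y$ and range over a compact set; see [11] for quasi-equilibrium problems. This suggests an intermediate hypothesis: the point $z$ in (1.2) may depend on $x$ and $y$, but stays in an unknown polytope with $k$ vertices. We call such a polytope a *$k$-point transversal*.

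For $k=1$ we recover (1.2). For unrestricted $k$ we obtain every problem on a polytope, including Brouwer's fixed point problem, whose query complexity is exponential in the dimension [12–14]. A natural question is therefore whether the extragradient approach survives for small $k$, and at what cost. We know of no earlier complexity bound under this hypothesis with $k\ge2$.

We show that the method survives, but that polynomial complexity is lost already at $k=2$. Accuracy is measured by the stopping test of [5].

1. Let $X$ be compact, $K$ continuous, and $f$ continuous and of Lipschitz type. For every $k$, a branching extragradient method finds an $\varepsilon$-solution within a bound that does not involve $n$ (Theorem 3.1). It needs neither monotonicity nor the inclusion $x\in K(x)$.

2. Let $X$ be the unit ball, $f\equiv0$, and let $K$ be $\Lambda$-Lipschitz with $\ln\Lambda\le\varepsilon^{-15}$. The optimal number of queries is $O(\varepsilon^{-2})$ for $k=1$ and $\exp(\Theta(\varepsilon^{-2}))$ for $k=2$ (Theorems 3.1 and 4.1). The lower bound holds for all randomized algorithms, in dimension at most $\varepsilon^{-7}$.

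3. In the same setting with $\Lambda\le\varepsilon^{-5}$, two-point transversals still require $\exp(\Omega(\varepsilon^{-1/2}))$ queries. For variational inequalities on the unit ball with a 1-Lipschitz operator, they require $\exp(\Omega(\varepsilon^{-1/11}))$ queries (Theorem 4.2). The dimension is polynomial in $1/\varepsilon$ in both cases. Hence the polynomial-time result of [8] has no black-box extension to two points.

The lower bounds for Brouwer's problem do not apply directly, because their hard maps come with no two-point transversal. Our main task is to embed such a map in a problem that has one, while each query excludes only an exponentially small fraction of the possible transversals.

Several ingredients come from earlier work. The extragradient estimate is that of Tran, Le Dung and Nguyen [15]. Branching over an unknown label is a standard device for the perceptron; see [16] for the related problem of learning intersections of halfspaces. The dyadic vectors in Section 4 are the familiar large-margin representation of intervals, studied in [17]. Hiding triple junctions by repeated use of a planar instance is in the spirit of [18].

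The paper is arranged as follows. Section 2 collects definitions and known results. Section 3 presents the algorithm and its convergence. Section 4 constructs the worst-case examples.

## 2 Preliminaries

We write $P_A$ for the projection onto a nonempty closed convex set $A$, and $B$ for the closed Euclidean unit ball. Continuity and Lipschitz continuity of $K$ refer to the Hausdorff distance.

**Lemma 2.1**

(i) *If $\psi$ is convex and $y$ minimizes $\psi+\frac12\|\cdot-x\|^2$ over a convex set $A$, then $\psi(v)-\psi(y)\ge\langle x-y,v-y\rangle$ for all $v\in A$.*

(ii) *If $A,A'\subset B$ are closed convex sets at Hausdorff distance $\eta$, and $x\in B$, then $\|P_Ax-P_{A'}x\|^2\le4\eta$.*

*Proof* Part (i) is the usual optimality condition. For (ii), put $a=P_Ax$ and $a'=P_{A'}x$. Since $a'$ is within $\eta$ of $A$, part (i) with $\psi=0$ gives $\langle x-a,a'-a\rangle\le2\eta$. Add the symmetric inequality. □

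**Definition 2.1** A polytope $\Delta=\operatorname{conv}\{z_1,\dots,z_k\}\subset X$ is a *$k$-point transversal* of $\mathrm{QEP}(K,f)$ if, for every $x\in X$ and $y\in K(x)$, there is $z\in\Delta\cap K(x)$ with $f(y,z)\le0$.

For $f\equiv0$, this says that $\Delta$ meets every $K(x)$. For a variational inequality, it says that
$$\min_{1\le i\le k}\langle F(y),z_i-y\rangle\le0,\quad\forall y\in X.$$

**Example 2.1** Let $K\equiv X$ and $F(x)=Wx+q(x)$. Suppose that $W$ is positive definite and that $q$ is an arbitrary Lipschitz map into $\operatorname{conv}\{q_1,\dots,q_k\}$. If the points $-W^{-1}q_i$ lie in $X$, their convex hull is a transversal: take $z=-W^{-1}q(y)$. There need not be a Minty point, as $F(x)=x-P_{[-1,1]}(2x)$ on $X=[-1,1]$ shows.

Our algorithm works under the following conditions. Compactness and (2.1) are not assumed in [5]; on the other hand, we drop the inclusion $x\in K(x)$.

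**Assumption 2.1**

(i) $X$ is compact and convex, with diameter at most $D$.

(ii) $K$ is continuous, with nonempty closed convex values in $X$.

(iii) $f$ is continuous, $f(x,\cdot)$ is convex, $f(x,x)=0$, and for some $\gamma\ge0$,
$$f(x,y)+f(y,w)\ge f(x,w)-\gamma\|x-y\|^2-\gamma\|y-w\|^2,\quad\forall x,y,w\in X.\tag{2.1}$$

(iv) The problem has a $k$-point transversal $\Delta=\operatorname{conv}\{z_1,\dots,z_k\}$.

If $f(x,y)=\langle F(x),y-x\rangle$ with $F$ $L$-Lipschitz, then (2.1) holds with $\gamma=L/2$. Fix $\lambda>0$ with $\lambda\gamma\le1/4$, and define
$$y(x)=\operatorname*{argmin}_{v\in K(x)}\Big\{\lambda f(x,v)+\tfrac12\|v-x\|^2\Big\},\qquad 
w(x)=\operatorname*{argmin}_{v\in K(x)}\Big\{\lambda f(y(x),v)+\tfrac12\|v-x\|^2\Big\}.$$
Put $r(x)=\|x-y(x)\|$ and $d(x)=w(x)-x$. These maps are continuous by Berge's maximum theorem. By Lemma 2.1(i), $r(x)=0$ implies that $x$ solves (1.1).

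We call $x$ an *$\varepsilon$-solution* if $r(x)\le\varepsilon$. An *evaluation* is the computation of $y(x)$ and $w(x)$ at one point. For $f\equiv0$ we have $r(x)=\operatorname{dist}(x,K(x))$.

To end this section, we recall two lower bounds. An *$\alpha$-fixed point* of $\beta:[0,1]^m\to[0,1]^m$ is a point $\xi$ with $\|\beta(\xi)-\xi\|_\infty\le\alpha$.

**Lemma 2.2** *There are absolute constants $L_0,\alpha_0,c_0>0$ with the following property. Consider a randomized algorithm that accesses $\beta$ through its values. Suppose it finds an $\alpha$-fixed point with probability at least $1/2$ for every $\beta$ that is $L_0$-Lipschitz in the maximum norm. Then, in the worst case, it uses at least*

(i) *$c_0/\alpha$ values, if $m=2$ and $\alpha$ is sufficiently small* [13];

(ii) *$2^{c_0m}$ values, if $\alpha=\alpha_0$ and $m$ is sufficiently large* [14].

Part (i) is stated in [13] for direction-preserving displacements with values in $\{0,\pm e_1,\pm e_2\}$ on a square grid. Bilinear interpolation gives the form above. Indeed, on a cell with no zero corner, the interpolated displacement has $\ell_1$-norm one before the grid is rescaled.

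## 3 Algorithm and convergence

The idea of the method is as follows. We keep a guess $(u_1,\dots,u_k)$ for the vertices of the transversal. In its convex hull we look for a point at which the extragradient direction has almost no component towards any $u_i$. Either this point is an $\varepsilon$-solution, or the direction improves one of the guesses. Since we cannot tell which one, we try each of them.

**Algorithm 3.1**

*Step 0.* Choose $x^0\in X$ and $\varepsilon\in(0,D]$. Start a first-in, first-out queue with the $k$-tuple $(x^0,\dots,x^0)$.

*Step 1.* Remove the first tuple $(u_1,\dots,u_k)$ from the queue. Find $x\in\operatorname{conv}\{u_1,\dots,u_k\}$ such that
$$\langle d(x),u_i-x\rangle\le\varepsilon^2/16,\quad i=1,\dots,k.\tag{3.1}$$

*Step 2.* If $r(x)\le\varepsilon$, stop. Otherwise, for each $i=1,\dots,k$, append to the queue the tuple obtained by replacing $u_i$ with
$$P_X\Big(u_i+\frac{2\varepsilon}{5}\,\frac{d(x)}{\|d(x)\|}\Big).$$
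Go to Step 1.

The first lemma shows that $d(x)$ points towards some vertex of $\Delta$, and that Step 2 is well defined.

**Lemma 3.1** *Under Assumption 2.1, for each $x\in X$ there is an index $i$ such that*
$$\langle d(x),z_i-x\rangle\ge\tfrac12\|d(x)\|^2+\tfrac14r(x)^2.\tag{3.2}$$
*Moreover, $\|d(x)\|\ge r(x)/4$.*

*Proof* Write $y,w,d,r$ for the values at $x$. Let $z\in K(x)$ satisfy $f(y,z)\le0$. Apply Lemma 2.1(i) to $w$, then (2.1), then Lemma 2.1(i) to $y$. This gives
$$\begin{aligned}
\langle x-w,z-w\rangle&\le-\lambda f(y,w)\\
&\le\lambda\big[f(x,y)-f(x,w)\big]+\tfrac14\big(r^2+\|y-w\|^2\big)\\
&\le-\langle x-y,w-y\rangle+\tfrac14\big(r^2+\|y-w\|^2\big)\\
&=\tfrac12\|d\|^2-\tfrac14\big(r^2+\|y-w\|^2\big).
\end{aligned}$$
The left side equals $\|d\|^2-\langle d,z-x\rangle$. Hence
$$\langle d,z-x\rangle\ge\tfrac12\|d\|^2+\tfrac14r^2.$$
By Definition 2.1 we may take $z\in\Delta$. The inequality is linear in $z$, so it holds at some vertex. We may also take $z=y$, which gives $\|d\|\,r\ge r^2/4$. □

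Next we bound the cost of Step 1. By uniform continuity, there is $\rho\in(0,\varepsilon^2/(32D)]$ such that
$$\|x-x'\|\le\rho\ \Longrightarrow\ \|d(x)-d(x')\|\le\varepsilon^2/(32D).\tag{3.3}$$

**Lemma 3.2** *Given $\rho$, Step 1 can be carried out with one evaluation if $k=1$, with at most $3+\log_2(D/\rho)$ evaluations if $k=2$, and with at most $(2+kD/\rho)^{k-1}$ evaluations in general.*

*Proof* For $k=1$, take $x=u_1$.

For $k=2$, put $\theta(x)=\langle d(x),u_2-u_1\rangle$. If $\theta(u_1)\le0$, take $x=u_1$. If $\theta(u_2)\ge0$, take $x=u_2$. Otherwise, bisection gives points $x,x'$ of the segment with $\|x-x'\|\le\rho$ and $\theta(x)>0\ge\theta(x')$. By (3.3), $0<\theta(x)\le\varepsilon^2/32$, which implies (3.1).

In general, the Hartman–Stampacchia theorem gives $\bar x\in\operatorname{conv}\{u_i\}$ with $\langle d(\bar x),u_i-\bar x\rangle\le0$ for all $i$. Every $x\in X$ within distance $\rho$ of $\bar x$ satisfies
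$$\langle d(x),u_i-x\rangle\le D\|d(x)-d(\bar x)\|+D\rho\le\varepsilon^2/16.$$
Such a point occurs among the convex combinations whose weights are multiples of $1/\lceil kD/\rho\rceil$. □

We can now state the convergence results.

**Theorem 3.1** *Under Assumption 2.1, Algorithm 3.1 stops at an $\varepsilon$-solution. With Step 1 carried out as in Lemma 3.2, the number of evaluations is at most*
$$\begin{cases}
1+7D^2/\varepsilon^2, & k=1,\\[2pt]
2^{\,1+13D^2/\varepsilon^2}\,\big(3+\log_2(D/\rho)\big), & k=2,\\[2pt]
k^{\,1+7kD^2/\varepsilon^2}\,(2+kD/\rho)^{k-1}, & k\ge3.
\end{cases}$$

*Proof* The algorithm explores a $k$-ary tree of tuples, level by level. Give each tuple the potential $\sum_i\|u_i-z_i\|^2$. At the root it is at most $kD^2$.

Suppose that the algorithm does not stop at a tuple. Then $r(x)>\varepsilon$, and so $\|d(x)\|>\varepsilon/4$. Put $v=d(x)/\|d(x)\|$, and let $i$ be the index in Lemma 3.1. By (3.2) and the arithmetic–geometric mean inequality, $\langle v,z_i-x\rangle\ge\varepsilon/\sqrt2$. By (3.1), $\langle v,u_i-x\rangle\le\varepsilon/4$. Therefore $\langle v,z_i-u_i\rangle\ge2\varepsilon/5$, and
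$$\Big\|P_X\Big(u_i+\tfrac{2\varepsilon}5v\Big)-z_i\Big\|^2\le\|u_i-z_i\|^2-\frac{4\varepsilon^2}{25}.$$
Thus one child has potential smaller by at least $4\varepsilon^2/25$. The potential is nonnegative, so the algorithm stops at depth at most $25kD^2/(4\varepsilon^2)$. Counting the tuples up to this depth and applying Lemma 3.2 gives the bounds. □

**Theorem 3.2** *Under Assumption 2.1, $\Delta$ contains a solution of (1.1). If $x^l$ is the output of Algorithm 3.1 with tolerance $\varepsilon_l\to0$, then every accumulation point of $\{x^l\}$ solves (1.1).*

*Proof* Choose $\bar x\in\Delta$ with $\langle d(\bar x),z_i-\bar x\rangle\le0$ for all $i$. Then (3.2) gives $r(\bar x)=0$. The second claim follows from the continuity of $r$. □

**Remark 3.1** Let $X=B$, $f\equiv0$ and $\varepsilon\le1$, and let $K$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. By Lemma 2.1(ii),
$$\|d(x)-d(x')\|\le\|x-x'\|+2\sqrt{\Lambda\|x-x'\|}.$$
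So $\rho=2^{-16}\varepsilon^4/\Lambda$ satisfies (3.3) with $D=2$. For $k=2$, the algorithm therefore examines at most $\exp(O(\varepsilon^{-2}))\ln(2\Lambda)$ sets $K(x)$.

## 4 Worst-case examples

In this section $X=B$. A randomized algorithm chooses points $x\in B$ adaptively and may perform any computation. We consider two kinds of problem.

- In a *fixed point problem*, $f\equiv0$, and a query at $x$ returns the whole set $K(x)$.
- In a *variational inequality*, $K\equiv B$, the operator $F$ is 1-Lipschitz, $\lambda=1/2$, and a query at $x$ returns $F(x)$.

The algorithm *solves* a family of problems if, on each member, it outputs an $\varepsilon$-solution with probability at least $2/3$.

### 4.1 The candidate transversals

Let $N=2^h$ and $R=\sqrt{2(h+1)}$, and let $0<\kappa\le1/(h+1)$. Consider the $2N-1$ dyadic subintervals $I$ of $I_0=\{1,\dots,N\}$. Choose unit vectors $e_I\in\mathbb R^{n/2}$ with $|\langle e_I,e_J\rangle|\le\kappa$ for $I\ne J$. By Hoeffding's inequality, normalized random sign vectors do this for some $n=O(h/\kappa^2)$.

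A sum of at most $h+1$ distinct vectors $e_I$ has norm at most $R$. Put
$$a_j=\sum_{I\ni j}e_I,\qquad Z_j=\big\{(a_j,0)/R,\ (0,a_j)/R\big\}\subset B,\qquad C=\operatorname{conv}\bigcup_{j=1}^N Z_j.$$
The transversal will be $\operatorname{conv}Z_j$ for a hidden index $j$.

Every point of $C$ has the form
$$A\nu=\frac1R\Big(\sum_j\nu^1_ja_j,\ \sum_j\nu^2_ja_j\Big),$$
where $\nu=(\nu^1,\nu^2)$ is a probability vector with $2N$ entries. We regard $\nu^1$ and $\nu^2$ as measures on $I_0$, and write $\pi=\nu^1+\nu^2$.

Let $p^1,p^2$ be functions on $I_0$ with representations $p^i=\sum_Ic^i_I\mathbf 1_I$. Associate with them
$$g=\Big(\sum_Ic^1_Ie_I,\ \sum_Ic^2_Ie_I\Big),\qquad |c|=\sum_I\big(|c^1_I|+|c^2_I|\big).$$
The product $\langle\sum_Ic^i_Ie_I,a_j\rangle$ differs from $p^i_j$ by at most $\kappa(h+1)|c|$. Hence, for every $j$,
$$R\max_{z\in Z_j}\langle g,A\nu-z\rangle\ \ge\ \langle p^1,\nu^1\rangle+\langle p^2,\nu^2\rangle-\min\{p^1_j,p^2_j\}-2\kappa(h+1)|c|.\tag{4.1}$$

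We shall use nonnegative functions $p^1,p^2$ whose supports are almost disjoint. The minimum in (4.1) then vanishes for almost all $j$. The next lemma turns such a choice into a lower bound.

**Lemma 4.1** *Consider a class of maps $\beta$ for which finding an $\alpha$-fixed point with probability at least $1/2$ requires $Q_0$ values. Let $0<\mu\le1$. Suppose that each $\beta$ determines a $\Lambda_0$-Lipschitz map $g_\beta:C\to B$, and that $g_\beta(x)$ is computed by a fixed rule from at most $q$ values of $\beta$. Suppose also that, for each $x\in C$, either one of these values is taken at an $\alpha$-fixed point, or*
$$\max_{z\in Z_j}\langle g_\beta(x),x-z\rangle\ge\mu\quad\text{for all but at most }M\text{ indices }j.\tag{4.2}$$
*Put $\sigma=\mu/8$ and $\Lambda_1=\Lambda_0+2/\mu$. Then at least $\min\{N/(6M),\,Q_0/q\}-1$ queries are needed to solve each of the following:*

(a) *a family of fixed point problems with two-point transversals and $(12\Lambda_1/\sigma)$-Lipschitz mappings $K$, if $\varepsilon<\sigma$;*

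(b) *a family of variational inequalities with two-point transversals, if $\varepsilon\le\sigma^2/(8\Lambda_1)$.*

*Proof* We first extend $g_\beta$ to the ball. For $x\in B$, put $\bar x=P_Cx$, $t=\|x-\bar x\|$ and
$$b(x)=P_B\big(2(x-\bar x)/\mu\big),\qquad \bar g(x)=\tfrac12\big(g_\beta(\bar x)+b(x)\big).$$
The map $\bar g:B\to B$ is $\Lambda_1$-Lipschitz. For $z\in C$, the product $\langle b(x),x-z\rangle$ is nonnegative, and it is at least $t$ if $t\ge\mu/2$. Also,
$$\langle g_\beta(\bar x),x-z\rangle\ge\langle g_\beta(\bar x),\bar x-z\rangle-t.$$
So whenever the inequality in (4.2) holds at $\bar x$ for an index $j$, we have $\max_{z\in Z_j}\langle\bar g(x),x-z\rangle\ge\mu/4=2\sigma$.

The members of both families are indexed by pairs $(\beta,j)$. Define
$$\Gamma(x)=\min\Big\{2\sigma,\ \max_{z\in Z_j}\langle\bar g(x),x-z\rangle\Big\}.$$
The function $\Gamma$ and the functions $x\mapsto\langle\bar g(x),x-y\rangle$, for $y\in B$, are $3\Lambda_1$-Lipschitz.

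For (a), let
$$K(x)=\{y\in B:\ \langle\bar g(x),x-y\rangle\ge\Gamma(x)-\sigma\}.$$
One of the two points of $Z_j$ satisfies this inequality with slack at least $\sigma$. Hence $\operatorname{conv}Z_j$ is a transversal.

A point of $K(x)$ violates the inequality defining $K(x')$ by at most $e=6\Lambda_1\|x-x'\|$. Moving it a fraction $\min\{1,e/\sigma\}$ of the way to the slack point for $x'$ brings it into $K(x')$. Thus $K$ is $(12\Lambda_1/\sigma)$-Lipschitz. If $\Gamma(x)=2\sigma$, then $\operatorname{dist}(x,K(x))\ge\sigma>\varepsilon$.

For (b), let
$$F(x)=\frac{\max\{\Gamma(x),0\}}{6\Lambda_1}\,\bar g(x).$$
This map is 1-Lipschitz, $\|F\|\le1$, and $\min_{z\in Z_j}\langle F(x),z-x\rangle\le0$ for all $x$.

The projection inequality for $y(x)=P_B(x-F(x)/2)$ gives $\langle F(x),x-z\rangle\le5r(x)$ for all $z\in B$. If $\Gamma(x)=2\sigma$, the left side is at least $2\sigma^2/(3\Lambda_1)$ for some $z\in Z_j$. In that case $r(x)>\varepsilon$.

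Now let an algorithm solve one of the families with at most $Q$ queries, where $Q+1\le N/(6M)$. Count its output as one more query. Simulate it by answering every query as if $\Gamma(x)=2\sigma$, and halt as soon as an $\alpha$-fixed point of $\beta$ is met. The simulation does not involve $j$, and it uses at most $q(Q+1)$ values of $\beta$.

Fix $\beta$ and the random choices of the algorithm, and suppose that no $\alpha$-fixed point is met. By (4.2), all but at most $M(Q+1)\le N/6$ indices $j$ give $\Gamma=2\sigma$ at every queried point. For these indices the true run coincides with the simulation, and its output is not an $\varepsilon$-solution.

Averaging over $j$, the simulation meets an $\alpha$-fixed point with probability at least $2/3-1/6=1/2$. This holds for every $\beta$, so $q(Q+1)\ge Q_0$. □

### 4.2 The exact order of the exponent

**Theorem 4.1** *There is an absolute constant $c_1>0$ such that, for every sufficiently small $\varepsilon$, there is a family of fixed point problems with the following properties:*

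- *the dimension satisfies $n\le\varepsilon^{-7}$;*
- *each $K$ is $\Lambda$-Lipschitz with $\ln\Lambda\le\varepsilon^{-15}$;*
- *each member has a two-point transversal;*
- *every randomized algorithm that solves the family needs at least $\exp(c_1\varepsilon^{-2})$ queries.*

*Consequently, on the class of all fixed point problems with a two-point transversal and $\ln\Lambda\le\varepsilon^{-15}$, the optimal number of queries is $\exp(\Theta(\varepsilon^{-2}))$.*

*Proof* Take $\kappa=1/(200(h+1))$, so that $n=O(h^3)$. Call $g\in B$ *good at* $x\in C$ if
$$\max_{z\in Z_j}\langle g,x-z\rangle\ge\frac1{48R}\quad\text{for all but at most one index }j.$$
Let $g^+=(e_{I_0},0)/4$ and $g^-=(0,e_{I_0})/4$. By (4.1), $g^+$ is good at $A\nu$ if $\nu^1(I_0)\ge11/24$, and $g^-$ is good at $A\nu$ if $\nu^2(I_0)\ge11/24$.

We shall define a suitable vector field on the edges of a fine grid. A planar map $\beta$ will then push every point onto these edges, except for points that are hard to find.

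*Step 1: a path of good vectors.* Suppose that both $\nu^1(I_0)$ and $\nu^2(I_0)$ are at least $11/24$. We claim that there are sets $S_1,S_2$, each a dyadic interval or the complement of one, such that
$$|S_1\cap S_2|\le1,\qquad\nu^1(S_1)\ge\tfrac18,\qquad\nu^2(S_2)\ge\tfrac18.$$

Let $I$ be a minimal dyadic interval with $\pi(I)>2/3$. If $I$ is a singleton, take $S_1=S_2=I$. Each of the two measures has total mass at most $13/24$, so each gives $I$ mass more than $1/8$.

Otherwise, one half $S$ of $I$ has $1/3<\pi(S)\le2/3$. If $\nu^1(S)\ge\nu^2(S)$, then $\nu^1(S)>1/6$ and $\nu^2(I_0\setminus S)\ge11/24-1/3=1/8$. Take $S_1=S$ and $S_2=I_0\setminus S$. The opposite case is symmetric, and the claim follows.

Now move $(p^1,p^2)$ linearly through
$$(\mathbf 1,0)\to(\mathbf 1_{S_1},0)\to(\mathbf 1_{S_1},\mathbf 1_{S_2})\to(0,\mathbf 1_{S_2})\to(0,\mathbf 1).$$
Represent a complement as $\mathbf 1_{I_0}-\mathbf 1_S$, and interpolate the coefficients linearly. Along this path,
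$$|c|\le4,\qquad\langle p^1,\nu^1\rangle+\langle p^2,\nu^2\rangle\ge\tfrac18,$$
and $\min\{p^1_j,p^2_j\}=0$ for $j\notin S_1\cap S_2$.

The right side of (4.1) is therefore at least $1/8-1/25>1/12$ for all but at most one $j$. Dividing the associated vectors by 4 gives a path from $g^+$ to $g^-$ in $B$. It has length at most 3, and all its points are good at $A\nu$.

*Step 2: a field on the edges of a grid.* Put $\delta=1/(192R)$ and $\eta=\delta/\sqrt n$. The cubes of the grid $\eta\mathbb Z^n$ have diameter $\delta$. Let $\ell(x)=\langle(e_{I_0},-e_{I_0}),x\rangle$. Call a vertex $v$ positive if $\ell(v)\ge0$, and negative otherwise.

The number $R\,\ell(A\nu)$ differs from $\nu^1(I_0)-\nu^2(I_0)$ by at most $1/200$, and $\sqrt2R\delta+1/200<1/12$. Hence $\nu^1(I_0)\ge11/24$ if $A\nu$ is within $\delta$ of a positive vertex. Likewise, $\nu^2(I_0)\ge11/24$ if $A\nu$ is within $\delta$ of a negative vertex.

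Define $G=g^+$ at positive vertices and $G=g^-$ at negative vertices. On an edge whose ends have the same sign, let $G$ be constant.

Let $E$ be an edge whose ends have opposite signs. If some point of $C$ is within $\delta$ of both ends, fix one such point $x_E$, and let $G$ traverse at constant speed the path that Step 1 gives for $x_E$. If there is no such point, let $G$ be affine on $E$.

Edges that meet are collinear or orthogonal, and disjoint edges are at distance at least $\eta$. So $G$ is $O(1/\eta)$-Lipschitz on the union of the edges. By Kirszbraun's theorem followed by $P_B$, it extends to an $O(1/\eta)$-Lipschitz map $G:\mathbb R^n\to B$.

Suppose that $x\in C$, and that $x'$ lies on an edge $E$ of a grid cube containing $x$. Then $G(x')$ is good either at $x$ or at $x_E$, and in the second case $\|x-x_E\|\le2\delta$. Consequently,
$$\max_{z\in Z_j}\langle G(x'),x-z\rangle\ge\frac1{48R}-2\delta=\frac1{96R}\tag{4.3}$$
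for all but at most one $j$.

*Step 3: pushing points onto the edges.* Let $\alpha=2^{-h}$, and let $\beta:[0,1]^2\to[0,1]^2$ be $L_0$-Lipschitz. Define
$$\phi(\xi)=P_{[0,1]^2}\Big(\xi+\frac{\xi-\beta(\xi)}{\alpha}\Big).$$
This map is $O(2^h)$-Lipschitz in the maximum norm. It leaves unchanged each coordinate that equals 0 or 1. Unless $\xi$ is an $\alpha$-fixed point, some coordinate of $\phi(\xi)$ equals 0 or 1.

Since $\phi$ maps each side of the square into itself, reflection in the lines of the integer grid extends it to the plane with the same Lipschitz constant. Rescale the extension to the grid $\eta\mathbb Z^2$.

Let $\Phi_\beta:\mathbb R^n\to\mathbb R^n$ apply this planar map successively to all pairs of coordinates, in a fixed order. This uses at most $n^2$ values of $\beta$. Each coordinate stays in its closed grid interval, and a coordinate that reaches $\eta\mathbb Z$ never moves again.

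If no $\alpha$-fixed point is met, every pair of coordinates of $\Phi_\beta(x)$ contains one in $\eta\mathbb Z$. Thus at most one coordinate lies outside $\eta\mathbb Z$, and $\Phi_\beta(x)$ is on an edge of a grid cube containing $x$.

*Step 4: conclusion.* By (4.3) and Lemma 2.2(i), the map $g_\beta=G\circ\Phi_\beta$ satisfies the hypotheses of Lemma 4.1 with
$$\mu=\frac1{96R},\qquad M=1,\qquad q=n^2,\qquad Q_0=c_02^h,\qquad \ln\Lambda_0=O(n^2h)=O(h^7).$$
Choose the largest $h$ with $\mu/8>\varepsilon$, so that $h=\Theta(\varepsilon^{-2})$. Lemma 4.1(a) gives a lower bound of order $2^h/h^6$. Also $n=O(\varepsilon^{-6})$ and $\ln\Lambda=O(\varepsilon^{-14})$. The matching upper bound is Remark 3.1. □

### 4.3 Polynomial Lipschitz constants

The preceding example uses a very large Lipschitz constant. This has no effect on the bound for $k=1$, and only a logarithmic effect on the bound for $k=2$. We now show that exponential hardness does not depend on it.

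In place of the grid, we divide $I_0$ smoothly into $h$ parts of equal $\pi$-mass. An $h$-dimensional map $\beta$ then decides whether each part contributes to $p^1$ or to $p^2$.

**Theorem 4.2** *There is an absolute constant $c_2>0$ such that the following hold for every sufficiently small $\varepsilon$ and every randomized algorithm.*

(a) *At least $\exp(c_2\varepsilon^{-1/2})$ queries are needed to solve the fixed point problems that have a two-point transversal, an $\varepsilon^{-5}$-Lipschitz mapping $K$, and $n\le\varepsilon^{-4}$.*

(b) *At least $\exp(c_2\varepsilon^{-1/11})$ queries are needed to solve the variational inequalities on $B$ that have a two-point transversal, a 1-Lipschitz operator, and $n\le\varepsilon^{-1}$.*

*Proof* Take $\kappa=1/(256h(h+1)^2)$, so that $n=O(h^7)$. Let $\beta:[0,1]^h\to[0,1]^h$ be $L_0$-Lipschitz.

*Step 1: a Lipschitz choice of $\nu$.* Put $\tau=(128hR^3)^{-2}$. For $x\in C$, let $\nu(x)$ minimize
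$$\tfrac12\|A\nu-x\|^2+\tau\sum_{i,j}\nu^i_j\ln\nu^i_j$$
over all probability vectors. The sum lies in $[-\ln(2N),0]$, and the first term can be made zero. Hence
$$\|A\nu(x)-x\|\le R\sqrt\tau.\tag{4.4}$$

Negative entropy is 1-strongly convex in the $\ell_1$-norm. Let $\nu=\nu(x)$ and $\nu'=\nu(x')$. Adding the two optimality inequalities gives
$$\|A(\nu-\nu')\|^2+\tau\|\nu-\nu'\|_1^2\le\langle A(\nu-\nu'),x-x'\rangle.$$
It follows that
$$\|\nu-\nu'\|_1\le\frac{\|x-x'\|}{2\sqrt\tau}=O(h^{5/2})\,\|x-x'\|.\tag{4.5}$$

*Step 2: parts of equal mass.* Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function, supported in $[0,1/2]$, with integral $1/4$ and total variation at most 2. Put $\chi_i(t)=\chi(ht-i+1)$ for $i=1,\dots,h$. Their supports lie in $[0,1)$ and are separated by gaps of length at least $1/(2h)$.

For $\nu=\nu(x)$, let $\Pi_j=\pi_1+\dots+\pi_j$, with $\Pi_0=0$. Define functions $u^1,\dots,u^h$ on $I_0$ by
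$$u^i_j=\int_0^1\chi_i(\Pi_{j-1}+t\pi_j)\,dt.$$
A change of variable gives the exact identity
$$\langle u^i,\pi\rangle=\int_0^1\chi_i(t)\,dt=\frac1{4h}.\tag{4.6}$$

Call $j$ *heavy* if $\pi_j\ge1/(2h)$. There are at most $2h$ heavy indices. For every other $j$, at most one of $u^1_j,\dots,u^h_j$ is nonzero.

For a function $u$ on $I_0$, put $u_{N+1}=0$ and $V(u)=\sum_{j=1}^N|u_j-u_{j+1}|$. This is a norm, and $\|u\|_\infty\le V(u)$. We claim that
$$V(u^i)\le2,\qquad V\big(u^i(\pi)-u^i(\pi')\big)\le O(h^2)\,\|\pi-\pi'\|_1.\tag{4.7}$$

To see this, fix $t\in[0,1]$, and put $t_j=\Pi_{j-1}+t\pi_j$ for $j\le N+1$, with $\pi_{N+1}=0$. This sequence is nondecreasing and ends at 1. Its increments are $\delta_j=(1-t)\pi_j+t\pi_{j+1}$. The variation of $\chi_i$ along it is therefore at most 2.

Define $t'_j$ and $\delta'_j$ in the same way from $\pi'$. Both $\max_j|t_j-t'_j|$ and $\sum_j|\delta_j-\delta'_j|$ are at most $\|\pi-\pi'\|_1$. Moreover,
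$$\chi_i(t_{j+1})-\chi_i(t_j)=\delta_j\int_0^1\chi_i'(t_j+\theta\delta_j)\,d\theta.$$
So the increments of $\chi_i$ along the two sequences differ in total by at most
$$\big(\|\chi_i'\|_\infty+\|\chi_i''\|_\infty\big)\|\pi-\pi'\|_1.$$
Integrating over $t$ proves (4.7).

*Step 3: the field.* Define
$$\zeta_i=4h\langle u^i,\nu^1-\nu^2\rangle,\qquad\xi_i=P_{[0,1]}\big(\zeta_i+\tfrac12\big),\qquad s=\frac{\xi-\beta(\xi)}{\max\{\|\xi-\beta(\xi)\|_1,\ \alpha_0\}}.$$
Then $\|s\|_1\le1$, with equality whenever $\xi$ is not an $\alpha_0$-fixed point.

If $\zeta_i\ge1/2$, then $\xi_i=1$ and $s_i\ge0$. If $\zeta_i\le-1/2$, then $\xi_i=0$ and $s_i\le0$. Thus in all cases $s_i\zeta_i\ge-|s_i|/2$.

Put
$$p^1=\sum_i\max\{s_i,0\}\,u^i,\qquad p^2=\sum_i\max\{-s_i,0\}\,u^i.$$
These functions are nonnegative, and $\min\{p^1_j,p^2_j\}=0$ unless $j$ is heavy. By (4.6),
$$\langle u^i,\nu^1\rangle=\frac{1+\zeta_i}{8h},\qquad\langle u^i,\nu^2\rangle=\frac{1-\zeta_i}{8h}.$$
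Therefore
$$\langle p^1,\nu^1\rangle+\langle p^2,\nu^2\rangle=\frac1{8h}\sum_i\big(|s_i|+s_i\zeta_i\big)\ge\frac{\|s\|_1}{16h}.\tag{4.8}$$

Every function $u$ on $I_0$ equals $\sum_{l=1}^N(u_l-u_{l+1})\mathbf 1_{\{1,\dots,l\}}$. Fix a partition of each set $\{1,\dots,l\}$ into at most $h+1$ dyadic intervals. This gives a representation $u=\sum_Ic_I\mathbf 1_I$ that is linear in $u$ and satisfies
$$\sum_I|c_I|\le(h+1)V(u),\qquad\Big\|\sum_Ic_Ie_I\Big\|\le R\,V(u).\tag{4.9}$$
Let $g$ be the vector associated with $(p^1,p^2)$ through this representation. Since $V(p^1)+V(p^2)\le2$, we have $|c|\le2(h+1)$ and $\|g\|\le2R$. Set $g_\beta(x)=g/(2R)$.

Suppose that $\xi$ is not an $\alpha_0$-fixed point and that $j$ is not heavy. By (4.1), (4.4) and (4.8),
$$R\max_{z\in Z_j}\langle g,x-z\rangle\ge\frac1{16h}-4\kappa(h+1)^2-2R^3\sqrt\tau=\frac1{32h}.$$
Hence (4.2) holds with
$$\mu=\frac1{128h(h+1)},\qquad M=2h,\qquad q=1.$$

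*Step 4: the Lipschitz constant.* By (4.5) and (4.7), each $u^i$ is $O(h^{9/2})$-Lipschitz in $x$ for the norm $V$. Hence $\zeta$, $\xi$ and $\beta(\xi)$ are $O(h^{11/2})$-Lipschitz for the maximum norm.

The normalization defining $s$ is $(2/\alpha_0)$-Lipschitz in $\ell_1$, so $s$ is $O(h^{13/2})$-Lipschitz in $\ell_1$. The same bound follows for $p^1$ and $p^2$ in the norm $V$. By (4.9), we may take $\Lambda_0=O(h^7)$.

*Step 5: conclusion.* By Lemmas 2.2(ii) and 4.1, the number of queries is at least
$$\min\{2^h/(12h),\ 2^{c_0h}\}-1.$$
Here $\sigma=\Theta(h^{-2})$ and $\Lambda_1=O(h^7)$.

For (a), we may take $h=\Theta(\varepsilon^{-1/2})$. Then $K$ has Lipschitz constant $O(h^9)=O(\varepsilon^{-9/2})$, and $n=O(\varepsilon^{-7/2})$.

For (b), we have $\sigma^2/(8\Lambda_1)=\Omega(h^{-11})$, so we may take $h=\Theta(\varepsilon^{-1/11})$. Then $n=O(\varepsilon^{-7/11})$. □

## 5 Conclusions

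We have replaced the common point used by extragradient methods for quasi-equilibrium problems with an unknown $k$-point transversal. Under Assumption 2.1, a branching method remains globally convergent, with a bound that does not involve the dimension. Polynomial query complexity, however, fails for every randomized algorithm as soon as $k=2$, both for moving constraints and for Lipschitz variational inequalities. Within this hierarchy, the single point of [3–6] is therefore the only case with a polynomial black-box guarantee.

For the class in Theorem 4.1, the optimal complexity is $\exp(\Theta(\varepsilon^{-2}))$, and Algorithm 3.1 attains it. For the polynomially Lipschitz class in Theorem 4.2(a), we have shown only that the complexity lies between $\exp(\Omega(\varepsilon^{-1/2}))$ and $\exp(O(\varepsilon^{-2}))$. The exact exponents in both parts of Theorem 4.2 remain open.
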